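# On the best inverse bound for a Newton-like method with a singular derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu's Newton-like method replaces $F'(x)$ by $F'(x)+\alpha_nF(x)$, where $\|\alpha_n\|\le\alpha$. On the real line, a choice of sign bounds the inverse by $1/(\alpha|F(x)|)$, even where the derivative vanishes. We study the best constant $\kappa(X)$ that can replace $1$ in a real Banach space $X$, for derivatives that are Fredholm of index zero. It equals $1$ exactly in Hilbert spaces, and it is finite exactly in spaces isomorphic to Hilbert spaces. For the maximum norm and the sum norm on $\mathbb R^N$, $N\ge2$, it lies between $cN^{2/3}(\log N)^{-1/6}$ and $6N^{2/3}$. For the worst norm on $\mathbb R^N$ it has order $N$. We also give a semi-local convergence theorem, under a Lipschitz condition and a condition of error bound type, and numerical examples.

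*2020 Mathematics Subject Classification.* 65J15, 65H10, 46B07, 15A60.

*Key words and phrases.* Newton-like method, singular derivative, maximum norm, semi-local convergence.

## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space, $D\subseteq X$ an open convex set and $F:D\to X$ a Fréchet-differentiable operator. We consider the equation

$$F(x)=0\tag{1.1}$$

and the Newton-like method

$$x_{n+1}=x_n-B_n^{-1}F(x_n),\qquad B_n=F'(x_n)+\alpha_nF(x_n),\qquad n=0,1,2,\dots\tag{1.2}$$

Here $\alpha_n$ is a linear map from $X$ into the space $L(X)$ of bounded operators. It may be chosen at each step, subject to $\|\alpha_n\|\le\alpha$ for a fixed $\alpha>0$.

The scalar method is due to Wu [19] and was analyzed by Wang and Wu [18]. If $\alpha_n=\pm\alpha$ is chosen so that the two terms of $B_n$ do not have opposite signs, then $|B_n|=|F'(x_n)|+\alpha|F(x_n)|$. Hence, whenever $F(x_n)\neq0$, the estimate

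$$\|B_n^{-1}\|\le\frac{\lambda}{\alpha\|F(x_n)\|}\tag{1.3}$$

holds with $\lambda=1$, whatever the derivative is. Versions for systems use diagonal corrections [10]. Argyros and George [2] carried the method to Banach spaces with singular derivatives in mind; (1.2) is the form used in their identity (2.59). Their theorem, however, assumes that $F'(x_0)$ is invertible, and their bound on $B_n^{-1}$ comes from one on $F'(x_n)^{-1}$.

We ask in which spaces (1.3) survives, and with what constant. Call $\lambda$ *admissible* for $X$ if, for every Fredholm operator $J\in L(X)$ of index zero, there is $E\in L(X)$ such that $J+E$ is invertible and

$$\|E\|\le1,\qquad\|(J+E)^{-1}\|\le\lambda.\tag{1.4}$$

Let $\kappa(X)$ be the infimum of the admissible numbers, or $\infty$ if there are none. In finite dimension every operator has index zero, and $\kappa(X)$ is itself admissible by compactness. In infinite dimension some restriction on $J$ is needed, as twice the unilateral shift shows.

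If $F(x_n)\neq0$, the possible operators $B_n$ are exactly $F'(x_n)+\alpha\|F(x_n)\|E$ with $\|E\|\le1$. Indeed, one can take $\alpha_nv=\alpha f(v)E$, where $f$ is a norming functional of $F(x_n)$. Thus $\kappa(X)$ is the best constant in (1.3) over all derivatives of index zero.

We show that $\kappa(X)=1$ characterizes Hilbert spaces, and that $\kappa(X)<\infty$ characterizes them up to isomorphism. Our main result concerns the maximum norm and the sum norm. For $N\ge2$,

$$c\,\frac{N^{2/3}}{(\log N)^{1/6}}\le\kappa(\ell_\infty^N)=\kappa(\ell_1^N)\le6N^{2/3},\tag{1.5}$$

where $c>0$ is an absolute constant.

We know of no earlier study of $\kappa(X)$, although uniform approximation by invertible elements of a Banach algebra is considered in [3, Section 5]. The closest quantitative work concerns the largest Banach–Mazur distance from an $N$-dimensional space to $\ell_\infty^N$. Friedland, Naor and Youssef [7] bound it by $O(N^{2/3})$, and Friedland [6] gives a lower bound with exponent $5/8$. Such distances bound $\kappa$ from below, but they do not provide a correction for a prescribed matrix. From [6] and comparison with the Euclidean norm one obtains the exponents $5/8$ and $1$ on the two sides of (1.5). We improve both until they meet.

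Section 2 contains these estimates and a semi-local convergence theorem. Section 3 contains the examples.

## 2. Inverse bounds and semi-local convergence analysis

We write $d(Y,Z)$ for the infimum of $\|T\|\|T^{-1}\|$ over isomorphisms $T:Y\to Z$. The Euclidean norm is $|\cdot|$, and $\|A\|_\infty$ is the largest absolute row sum of a matrix $A$. The letter $c$ denotes positive absolute constants.

We shall use the following *scaling rule*. If every $J$ of index zero has a correction $E$ with $\|E\|\le a$ and $\|(J+E)^{-1}\|\le b$, then $ab$ is admissible. To see this, correct $aJ$ and divide by $a$.

Our first auxiliary result relates $\kappa(X)$ to the subspaces and quotients of $X$.

**Lemma 2.1.** *Let $\lambda>\kappa(X)$, and let $K,R$ be closed subspaces of $X$ with $1\le\dim K=\operatorname{codim}R<\infty$. Then there are $E,G\in L(X)$ such that*

$$\|E\|\le1,\quad\|G\|\le\lambda,\quad G(X)\subseteq K,\quad G(R)=\{0\},\quad GEx=x\ \ (x\in K).$$

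*In particular, $K$ is the range of a projection of norm at most $\lambda$, and $d(K,X/R)\le\lambda$.*

*Proof.* Let $P$ be a bounded projection onto $K$, and $Q$ a bounded projection with kernel $R$. Closed subspaces of equal finite codimension are isomorphic, so there is an isomorphism $T:\ker P\to R$. Set $J=T(I-P)$ and $J^-=T^{-1}(I-Q)$. Then $J$ has index zero, $J^-J=I-P$ and $JJ^-=I-Q$.

Fix an admissible $\lambda'<\lambda$. For $t>0$, choose $E_t$ with $\|E_t\|\le1$ such that $G_t=(tJ+E_t)^{-1}$ has norm at most $\lambda'$. The operators

$$tJG_t=I-E_tG_t,\qquad tG_tJ=I-G_tE_t$$

stay bounded as $t\to\infty$. Hence $(I-P)G_t$ and $G_t(I-Q)$ tend to zero in norm, and so does $G_t-PG_tQ$. Since $G_tE_t$ is the identity on $K$, the operator $C_t=PG_tQE_t|_K$ tends to the identity of $K$. For large $t$, we can therefore take $E=E_t$ and $G=C_t^{-1}PG_tQ$.

The required projection is $GE$. The map $K\to X/R$ induced by $E$ has as its inverse the map induced by $G$. □

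**Theorem 2.1.** *Let $X\neq\{0\}$ be a real Banach space.*

(a) *$\kappa(X)<\infty$ if and only if $X$ is isomorphic to a Hilbert space $H$. In that case $1\le\kappa(X)\le d(X,H)^2$.*

(b) *$\kappa(X)=1$ if and only if the norm of $X$ comes from an inner product.*

(c) *The supremum of $\kappa(X)$ over all $N$-dimensional spaces lies between $cN$ and $N$.*

*Proof.* (a) The choice $J=0$ gives $\kappa(X)\ge1$. In a Hilbert space, an operator of index zero has a polar decomposition $J=V(J^*J)^{1/2}$ with $V$ a surjective isometry. Then $J+V=V((J^*J)^{1/2}+I)$, so $1$ is admissible. Conjugation by an isomorphism and the scaling rule give $\kappa(X)\le d(X,H)^2$.

Conversely, let $\kappa(X)<\infty$. By Lemma 2.1, the finite-dimensional subspaces of $X$ are ranges of uniformly bounded projections. By the Lindenstrauss–Tzafriri theorem [13], [1, Chapter 12], every Banach space with this property is isomorphic to a Hilbert space.

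(b) Only necessity remains, and dimension one is trivial. Let $\kappa(X)=1$ and $\dim X\ge3$. By Lemma 2.1 and compactness, in each three-dimensional subspace every plane is the range of a projection of norm one. By Kakutani's theorem [11], a three-dimensional space with this property is Euclidean. Hence $X$ satisfies the parallelogram law.

Now let $\dim X=2$. Fix a unit vector $z_0$ at which the unit ball has a unique supporting line $z_0+\mathbb Rw_0$, where $\|w_0\|=1$. Fix also a functional $f\ne0$ with $f(z_0)=0$, and let $y$ be any unit vector. For each $\varepsilon>0$, (1.4) gives $E_\varepsilon$ with

$$\|E_\varepsilon z\|\le\|z\|\le\|E_\varepsilon z+\varepsilon f(z)y\|\qquad(z\in X).$$

By convexity, $\|E_\varepsilon z+tf(z)y\|\ge\|z\|$ for all $t\ge\varepsilon$. Along a sequence $\varepsilon\to0$, the operators $E_\varepsilon$ converge to an isometry $V$. With $w=V^{-1}y$, we get $\|z+tw\|\ge\|z\|$ whenever $tf(z)>0$.

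Letting $z\to z_0$ from both sides of $\ker f$ gives $\|z_0+tw\|\ge1$ for all real $t$. Thus $w=\pm w_0$ and $y=\pm Vw_0$. So the isometry group acts transitively on the unit sphere. This group is compact and hence preserves an inner product, so the sphere is an ellipse.

(c) John's bound $d(X,\ell_2^N)\le\sqrt N$ and (a) give the upper estimate. Let $N\ge2$ and $m=\lfloor N/2\rfloor$. By Gluskin's theorem [8], there are $m$-dimensional spaces $Y,Z$ with $d(Y,Z)\ge cm$. Apply Lemma 2.1 to $X=Y\oplus_2Z\oplus_2\ell_2^{N-2m}$, with $K=Y$ and $R=Y\oplus\ell_2^{N-2m}$. □

For the maximum and sum norms, we first recall a result of Friedland.

**Theorem 2.2** ([6, Theorem 1.1]). *For all large $m$, there is an $m$-dimensional quotient $Z$ of $\ell_1^{2m}$ with $d(Z,\ell_1^m)\ge cm^{5/8}(\log m)^{-1/8}$.*

Together with Lemma 2.1 and Theorem 2.1, this gives, for large even $N$,

$$cN^{5/8}(\log N)^{-1/8}\le\kappa(\ell_1^N)\le N.\tag{2.6}$$

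Neither exponent is the right one. To improve the upper bound, we build the correction in two stages. The first is a variant of the maximal volume principle [9].

**Lemma 2.2.** *For each real $N\times N$ matrix $J$, there is $S$ with $\|S\|_\infty\le1$ such that $M=J+S$ is invertible and all minors of $M^{-1}$ have modulus at most $1$.*

*Proof.* Let $S$ maximize $|\det(J+S)|$ subject to $\|S\|_\infty\le1$. The maximum is positive. Fix distinct rows $i_1,\dots,i_r$ and distinct columns $j_1,\dots,j_r$. For $t\in[-1,1]^r$, obtain $S(t)$ from $S$ by replacing row $i_l$ with $t_le_{j_l}^T$ for each $l$. Then $\|S(t)\|_\infty\le1$.

The polynomial $\det(J+S(t))$ is affine in each $t_l$. Up to sign, its coefficient of $t_1\cdots t_r$ is the minor of $M$ obtained by deleting the chosen rows and columns. This coefficient is also the average of $t_1\cdots t_r\det(J+S(t))$ over $\{-1,1\}^r$, so its modulus is at most $|\det M|$. Jacobi's identity for complementary minors completes the proof. □

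The second stage raises the small singular values. A square-root modification of this kind, combined with determinant maximization, is used in [7]. Here both the correction and the inverse must be controlled in every row. We achieve this with two sets of weights, in the spirit of Lewis [12].

**Lemma 2.3.** *Let $M$ be an invertible $N\times N$ matrix such that all minors of $M^{-1}$ have modulus at most $1$. Then there is a matrix $\Delta$ with*

$$\|\Delta\|_\infty\le\tfrac12,\qquad\|(M+\Delta)^{-1}\|_\infty\le4N^{2/3}.$$

*Proof.* Set $\delta=2^{-3/2}N^{-1/3}$ and $\Omega=\{u\in\mathbb R^N:u_i\ge1,\ \sum_iu_i=2N\}$. For $u,v\in\Omega$, define

$$P=\operatorname{diag}(\sqrt{u_i}),\qquad Q=\operatorname{diag}(\sqrt{v_j}),\qquad T=PMQ^{-1},$$

$$a_i=\delta^2[(TT^T+\delta^2I)^{-1}]_{ii},\qquad b_j=\delta^2[(T^TT+\delta^2I)^{-1}]_{jj}.$$

If $\sigma_1,\dots,\sigma_N$ are the singular values of $T$, then

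$$k:=\sum_ia_i=\sum_jb_j=\sum_l\frac{\delta^2}{\sigma_l^2+\delta^2}>0.$$

The map $(u,v)\mapsto\big((1+Na_i/k)_i,(1+Nb_j/k)_j\big)$ is continuous from $\Omega\times\Omega$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. At this point

$$\frac{a_i}{u_i}\le\frac kN,\qquad\frac{b_j}{v_j}\le\frac kN.\tag{2.7}$$

We next bound $k$. Since $u_i\ge1$, a minor of $T^{-1}=QM^{-1}P^{-1}$ with row set $\mathcal J$ has square at most $\prod_{j\in\mathcal J}v_j$. The squares of the minors of order $r$ therefore have sum at most $(2N)^rN^r/(r!)^2$. By the Cauchy–Binet formula,

$$\prod_l\Big(1+\frac{\delta^2}{\sigma_l^2}\Big)=\det\big(I+\delta^2T^{-1}(T^{-1})^T\big)\le\sum_{r\ge0}\frac{(\sqrt2\,\delta N)^{2r}}{(r!)^2}\le e^{2\sqrt2\,\delta N}.$$

Since $x/(1+x)\le\log(1+x)$, we obtain

$$k\le2\sqrt2\,\delta N=N^{2/3}.\tag{2.8}$$

Take a singular value decomposition $T=V_1\Sigma V_2^T$, and set

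$$\widehat T=V_1(\Sigma^2+\delta^2I)^{1/2}V_2^T,\qquad H=\widehat T-T,\qquad\Delta=P^{-1}HQ.$$

The inequality $0\le\sqrt{\sigma^2+\delta^2}-\sigma\le\delta^2/\sqrt{\sigma^2+\delta^2}$ gives $HH^T\preceq\delta^4(TT^T+\delta^2I)^{-1}$. So row $i$ of $H$ has length at most $\delta\sqrt{a_i}$. Also, $\widehat T^{-1}(\widehat T^{-1})^T=(T^TT+\delta^2I)^{-1}$, so row $j$ of $\widehat T^{-1}$ has length $\sqrt{b_j}/\delta$.

Finally, $(M+\Delta)^{-1}=Q^{-1}\widehat T^{-1}P$. The Cauchy–Schwarz inequality, (2.7) and (2.8) give

$$\|\Delta\|_\infty\le\max_i\delta\sqrt{a_i/u_i}\,\sqrt{2N}\le\delta\sqrt{2k}\le\tfrac12,$$

$$\|(M+\Delta)^{-1}\|_\infty\le\max_j\delta^{-1}\sqrt{b_j/v_j}\,\sqrt{2N}\le\delta^{-1}\sqrt{2k}\le4N^{2/3}.\qquad\square$$

For the lower bound we follow the scheme of [8, 17, 6], in which a very small probability is set against the size of a finite family of matrices. We pass to that family by random rounding, a standard device (see [14]). The next lemma controls the effect of the rounding on a determinant, and this is what yields the exponent $2/3$. We write $\operatorname{per}$ for the permanent. Empty determinants and permanents equal $1$.

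**Lemma 2.4.** *Let $G$ be an $m\times N$ matrix. Let $Z$ be a random $N\times m$ matrix whose entries are independent, with mean zero and variances $w_{ij}$. Then*

$$\mathbb E\det(I+GZ)^2=\sum_{|\mathcal I|=|\mathcal J|}(\det G_{\mathcal J\mathcal I})^2\operatorname{per}w_{\mathcal I\mathcal J}.\tag{2.9}$$

*Suppose that the rows of $G$ have length at most $\tau$, that $w_{ij}\le\nu$ and $\sum_jw_{ij}\le\rho$ for all indices, and that $e\tau^2\rho\le\frac12$. Then*

$$\mathbb E\det(I+GZ)^2\le\exp(2em\tau^2\nu).\tag{2.10}$$

*Proof.* By the Cauchy–Binet formula, $\det(I+GZ)=\sum\det G_{\mathcal J\mathcal I}\det Z_{\mathcal I\mathcal J}$. Products over different sets of entries of $Z$ are orthogonal, which gives (2.9).

Every real $r\times r$ matrix $B$ satisfies

$$(\det B)^2\le e^r\operatorname{per}(B_{ij}^2).\tag{2.11}$$

Indeed, by continuity we may assume that $B$ has no zero entry. Both sides change by the same factor when a row or column is rescaled. By Sinkhorn's theorem [16], we may thus assume that $(B_{ij}^2)$ is doubly stochastic. Then $(\det B)^2\le1$ by Hadamard's inequality. The permanent of a doubly stochastic matrix is at least $r!/r^r\ge e^{-r}$ by the Egorychev–Falikman theorem [4, 5], and (2.11) follows.

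Put $\Pi=(G_{ji}^2)$ and $T=e\,\Pi w$. Expanding the permanent of a product and keeping only the terms with distinct intermediate indices, we get

$$\sum_{\mathcal I}\operatorname{per}\Pi_{\mathcal J\mathcal I}\operatorname{per}w_{\mathcal I\mathcal J}\le\operatorname{per}(\Pi w)_{\mathcal J\mathcal J}.$$

Hence (2.9) is at most $\sum_{\mathcal J}\operatorname{per}T_{\mathcal J\mathcal J}$.

Give a directed cycle on distinct indices $j_1,\dots,j_l$ the weight $T_{j_1j_2}\cdots T_{j_lj_1}$. The last sum is the sum, over all families of disjoint cycles, of the products of their weights. The cycles of length $l$ have total weight at most $\operatorname{tr}(T^l)/l$. Therefore

$$\sum_{\mathcal J}\operatorname{per}T_{\mathcal J\mathcal J}\le\exp\Big(\sum_{l\ge1}\frac{\operatorname{tr}(T^l)}l\Big).$$

The nonnegative $m\times m$ matrix $T$ has row sums at most $e\tau^2\rho\le\frac12$ and entries at most $e\tau^2\nu$. Thus $\operatorname{tr}(T^l)\le2^{1-l}me\tau^2\nu$, which proves (2.10). □

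Let $\Phi_r(G)$ denote the sum of the squares of all $r\times r$ minors of $G$.

**Lemma 2.5.** *Let $m=\lfloor N/2\rfloor$, and let $r$ be an integer with $1\le r\le m/6$. Let $A$ be a fixed $N\times m$ matrix of rank $m$ with $\sum A_{ij}^2\le3N$. If $\Gamma$ is a standard Gaussian $m\times N$ matrix, then $G_A=(\Gamma A)^{-1}\Gamma$ exists almost surely, and*

$$\mathbb P\Big\{\Phi_r(G_A)\le\Big(\frac{m^2}{600r^2}\Big)^r\Big\}\le e^{-r^2}.$$

*Proof.* The function $\Phi_r$ and the law of $\Gamma$ are orthogonally invariant. We may therefore assume that $A=\binom{\Lambda}{0}$, with $\Lambda$ positive and diagonal. Write $\Gamma=[\Gamma_1\ \ \Gamma_2]$ with $\Gamma_1$ square. Then $G_A=\Lambda^{-1}[I\ \ Y]$, where $Y=\Gamma_1^{-1}\Gamma_2$.

Since $\sum\Lambda_{ii}^2\le9m$, at least $m/2$ indices satisfy $\Lambda_{ii}^2\le18$. These indices have at least $(m/(2r))^r$ subsets $\mathcal I$ of size $r$. Summing over these subsets, we have

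$$\Phi_r(G_A)\ge18^{-r}\sum_{\mathcal I}\det(Y_{\mathcal I}Y_{\mathcal I}^T),\tag{2.12}$$

where $Y_{\mathcal I}$ consists of the rows of $Y$ indexed by $\mathcal I$.

Fix $\mathcal I$ and condition on the columns of $\Gamma_1$ outside $\mathcal I$. Project the equation $\Gamma_1Y=\Gamma_2$ onto the orthogonal complement of those columns. This gives $C_1Y_{\mathcal I}=C_2$, where $C_1,C_2$ are independent standard Gaussian matrices of sizes $r\times r$ and $r\times(N-m)$.

By Gram–Schmidt orthogonalization, each $\det(C_iC_i^T)$ is a product of $r$ independent $\chi^2$ variables. Their degrees of freedom $q$ satisfy $q\le r$ for $C_1$ and $q\ge m-r$ for $C_2$. In these two cases, respectively,

$$\mathbb E(\chi_q^2)^r=\prod_{l=0}^{r-1}(q+2l)\le(3r)^r,\qquad\mathbb E(\chi_q^2)^{-r}=\prod_{l=1}^r\frac1{q-2l}\le\Big(\frac2m\Big)^r.$$

Hence $\mathbb E\det(Y_{\mathcal I}Y_{\mathcal I}^T)^{-r}\le(6r/m)^{r^2}$. By (2.12) and the convexity of $x\mapsto x^{-r}$,

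$$\mathbb E\,\Phi_r(G_A)^{-r}\le\Big(18\cdot\frac{2r}m\cdot\frac{6r}m\Big)^{r^2}=\Big(\frac{216r^2}{m^2}\Big)^{r^2}.$$

Markov's inequality gives the assertion, since $216/600<1/e$. □

We can now improve both sides of (2.6).

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, for each $N\ge2$,*

$$cN^{2/3}(\log N)^{-1/6}\le\kappa(\ell_\infty^N)=\kappa(\ell_1^N)\le6N^{2/3}.$$

*Proof.* The equality follows by transposition. For every $J$, Lemmas 2.2 and 2.3 provide a correction $S+\Delta$ of norm at most $3/2$, with $\|(J+S+\Delta)^{-1}\|_\infty\le4N^{2/3}$. The scaling rule gives the upper bound.

Since $\kappa\ge1$, it suffices to prove the lower bound for large $N$. Set

$$m=\Big\lfloor\frac N2\Big\rfloor,\quad\beta=2\cdot10^4,\quad s=\Big\lfloor\Big(\frac N{360\beta^2\log N}\Big)^{1/3}\Big\rfloor,\quad r=\Big\lfloor\frac m{\beta s}\Big\rfloor.$$

For large $N$ we have

$$1\le s\le m,\qquad1\le r\le\frac m6,\qquad r\ge\frac m{2\beta s}\ge\frac N{6\beta s},\qquad r^2\ge10Ns\log N.\tag{2.13}$$

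*Step 1: choice of a subspace.* Let $\mathcal N$ be the set of $N\times m$ matrices $A$ of rank $m$, with entries in $s^{-1}\mathbb Z\cap[-1,1]$ and $\sum|A_{ij}|\le3N$. Each of them is a sum of $3Ns$ matrices of the form $0$ or $\pm s^{-1}e_ie_j^T$. Hence

$$|\mathcal N|\le(2Nm+1)^{3Ns}\le N^{9Ns}.$$

Let $\Gamma$ be a standard Gaussian $m\times N$ matrix. By Lemma 2.5 and (2.13), with probability at least $1-N^{-Ns}$,

$$G_A\text{ exists and }\ \Phi_r(G_A)>\Big(\frac{m^2}{600r^2}\Big)^r\quad\text{for every }A\in\mathcal N.\tag{2.14}$$

The row space $W$ of $\Gamma$ is a uniformly distributed $m$-dimensional subspace. By Kashin's theorem (see [15, Chapter 6]), there is an absolute constant $C_0$ such that, with probability tending to one,

$$|g|\le C_0N^{-1/2}\sum_i|g_i|\qquad\text{for every }g\in W.\tag{2.15}$$

Fix $\Gamma$ of rank $m$ satisfying (2.14) and (2.15).

Apply Lemma 2.1 to $\ell_\infty^N$, with $\lambda=2\kappa(\ell_\infty^N)$, $K=\operatorname{span}(e_1,\dots,e_m)$ and $R=W^\perp$. Identifying $K$ with $\mathbb R^m$, we obtain an $N\times m$ matrix $E$ and an $m\times N$ matrix $G$ such that

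$$\|E\|_\infty\le1,\qquad\|G\|_\infty\le\lambda,\qquad GE=I.$$

The rows of $G$ lie in $W$. By (2.15), they have length at most $\tau=C_0\lambda N^{-1/2}$. It suffices to show that $\tau^2>s/(22\beta)$, because this gives $\kappa(\ell_\infty^N)\ge c\sqrt{Ns}$. Suppose, to the contrary, that

$$\tau^2\le\frac s{22\beta}.\tag{2.16}$$

*Step 2: rounding.* Round the entries of $E$ independently to adjacent points of $s^{-1}\mathbb Z$, preserving their means. Entries already in $s^{-1}\mathbb Z$ are kept. The resulting random matrix $A$ satisfies

$$|A_{ij}|\le1,\qquad\operatorname{Var}A_{ij}\le\min\{|E_{ij}|/s,\ 1/s^2\}.$$

Let $\Xi$ be an $N\times m$ matrix, independent of $A$, with independent centered Gaussian entries of variance $1/(sm)$. Lemma 2.4 applies to $Z=A-E+\Xi$, with $\rho=2/s$ and $\nu=2/s^2$. By (2.16) and (2.13),

$$\mathbb E\det(G(A+\Xi))^2\le\exp\Big(\frac{4em\tau^2}{s^2}\Big)\le\exp\Big(\frac m{2\beta s}\Big)\le e^r.\tag{2.17}$$

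The function $A\mapsto\det(GA)$ is affine in each entry. Hence $\mathbb E\det(GA)=\det(GE)=1$. For the same reason, averaging over $\Xi$ and using Jensen's inequality gives $\mathbb E\det(GA)^2\le e^r$.

Write $s|E_{ij}|=l+p$, with $l$ an integer and $0\le p<1$. Then $\mathbb E\,2^{s|A_{ij}|}=2^l(1+p)\le e^{s|E_{ij}|}$, so

$$\mathbb P\Big\{\sum|A_{ij}|>3N\Big\}\le(e/8)^{sN}\le e^{-N}.$$

By the Cauchy–Schwarz inequality, this event contributes at most $e^{(r-N)/2}\le\frac12$ in modulus to $\mathbb E\det(GA)$. Matrices of rank less than $m$ contribute nothing. Thus $\mathbb E[\det(GA)\mathbf 1_{A\in\mathcal N}]\ge\frac12$, and

$$\mathbb E\big[\det(GA)^2\,\mathbf 1_{A\in\mathcal N}\big]\ge\tfrac14.\tag{2.18}$$

*Step 3: the contradiction.* The rows of $G$ form a basis of $W$, so $G=C\Gamma$ with $C$ invertible. For $A\in\mathcal N$, it follows that $G(A+\Xi)=GA\,(I+G_A\Xi)$. Keep only the terms of order $r$ in (2.9). Using (2.14), $r!\ge(r/e)^r$ and $\beta sr\le m$, we get

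$$\mathbb E_\Xi\det(I+G_A\Xi)^2\ge\frac{r!}{(sm)^r}\,\Phi_r(G_A)\ge\Big(\frac m{600\,e\,sr}\Big)^r\ge\Big(\frac\beta{600\,e}\Big)^r\ge12^r.$$

Together with (2.17) and (2.18), this gives $12^r/4\le e^r$, which is false for every $r\ge1$. So (2.16) fails, and the proof is complete. □

**Remark 2.1.** (a) A factor $(\log N)^{1/6}$ remains between the two bounds. The upper bound is an existence statement, and we do not claim that the correction can be computed efficiently.

(b) The lower bounds concern $\|B_n^{-1}\|$, which is the worst amplification of an error in the right-hand side of the linear system in (1.2). They do not assert that the exact iteration diverges.

Next, we use (1.3) in place of a bound on $F'(x_0)^{-1}$. The argument follows the analysis of the Levenberg–Marquardt method under an error bound [20]. We denote by $\bar U(x,t)$ the closed ball with center $x$ and radius $t$. The sequence (1.2) is kept constant if it reaches a solution.

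**Theorem 2.4.** *Let $\lambda$ be admissible for $X$, and let $F'(x)$ be Fredholm of index zero for each $x\in D$. Suppose that there are $L,\gamma>0$ and $\mu\ge0$ such that*

$$\|F'(x)-F'(y)\|\le L\|x-y\|\qquad(x,y\in D),\tag{2.19}$$

*and such that for each $x\in D$ some $u\in X$ satisfies*

$$\|u\|\le\gamma\|F(x)\|,\qquad\|F(x)-F'(x)u\|\le\mu\|F(x)\|^2.\tag{2.20}$$

*Let $x_0\in D$, $\eta=\|F(x_0)\|>0$ and $\theta=(1+\lambda)\gamma+\lambda\mu/\alpha$. Suppose that*

$$h:=\Big(\alpha\theta+\frac{L\theta^2}2\Big)\eta<1,\qquad\bar U\Big(x_0,\frac{\theta\eta}{1-h}\Big)\subseteq D.\tag{2.21}$$

*Then the maps $\alpha_n$ can be chosen so that (1.3) holds. For every such choice, the sequence (1.2) remains in this ball and converges to a solution $x^*$ of (1.1), with*

$$\|x_n-x^*\|\le\frac{\theta\eta}{1-h}\,h^{2^n-1}.\tag{2.22}$$

*Proof.* Let $x_n\in D$ and $\eta_n=\|F(x_n)\|>0$. A choice satisfying (1.3) exists because $\lambda$ is admissible. Write $B_n=F'(x_n)+E_n$, so that $\|E_n\|\le\alpha\eta_n$. With $u$ from (2.20),

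$$F(x_n)=B_nu-E_nu+\big(F(x_n)-F'(x_n)u\big).$$

Applying $B_n^{-1}$ and using (1.3), we get $\|x_{n+1}-x_n\|\le\theta\eta_n$.

We show by induction that $x_n$ lies in the ball and $\eta_n\le h^{2^n-1}\eta$. If this holds up to the index $n$, then $\|x_{n+1}-x_0\|\le\theta\eta/(1-h)$, so $x_{n+1}$ lies in the ball. By (1.2),

$$F(x_n)+F'(x_n)(x_{n+1}-x_n)=-E_n(x_{n+1}-x_n).$$

Hence (2.19) gives $\eta_{n+1}\le(\alpha\theta+L\theta^2/2)\eta_n^2\le h^{2^{n+1}-1}\eta$, which completes the induction. Summing the bounds on the steps gives convergence and (2.22). By continuity, $F(x^*)=0$. □

**Remark 2.2.** (a) One may take $\lambda=1$ in a Hilbert space, and $\lambda=6N^{2/3}$ in $\ell_\infty^N$ or $\ell_1^N$.

(b) Assume (2.19), and suppose that each $x\in D$ has a solution $\bar x\in D$ with $\|x-\bar x\|\le\gamma\|F(x)\|$. Then (2.20) holds with $u=x-\bar x$ and $\mu=L\gamma^2/2$.

## 3. Numerical examples

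The first example shows that two obvious corrections do not give the bound of Theorem 2.3. In the second, the derivative is singular everywhere.

**Example 3.1.** Let $X=\ell_\infty^N$, $N\ge2$, and $J=te_1e_2^T$. For a diagonal correction $E=\operatorname{diag}(d_i)$ with $0<|d_i|\le1$, the inverse of $J+E$ has the entry $-t/(d_1d_2)$. So diagonal corrections give no bound independent of $J$.

Now let $N$ be a power of $2$, let $V$ be a Hadamard matrix divided by $\sqrt N$, and let $J=\varepsilon V$ with $\varepsilon>0$. The polar factor of $J$, normalized in the maximum norm, is $E=V/\sqrt N$. It gives

$$\|(J+E)^{-1}\|_\infty=\frac N{1+\varepsilon\sqrt N}\longrightarrow N\qquad(\varepsilon\to0).$$

For $N=2^{18}$ this limit is $262144$, whereas Theorem 2.3 guarantees $24576$ for every matrix $J$.

**Example 3.2.** Let $X$ be the Euclidean plane, $D=\{(t,z):t>3/4\}$ and

$$F(x)=(|x|^2-1,\ 0).$$

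The derivative has rank one throughout $D$, so neither Newton's method nor [2, Theorem 2.3] applies. We have $L=2$. The vector $u=(|x|^2-1)x/(2|x|^2)$ gives (2.20) with $\gamma=2/3$ and $\mu=0$.

Choose $\lambda=1$, $\alpha=1/2$ and $x_0=(1.05,0)$. Then

$$\eta=0.1025,\qquad\theta=\tfrac43,\qquad h=0.2505\ldots,\qquad\frac{\theta\eta}{1-h}=0.1823\ldots,$$

so (2.21) holds. The choice $B_n=F'(x_n)+\alpha|F(x_n)|I$ satisfies (1.3) and gives $x_n=(t_n,0)$, where

$$t_{n+1}=t_n-\frac{t_n^2-1}{2t_n+\frac12|t_n^2-1|}.$$

The errors $t_n-1$ for $n=0,1,2,3$ are approximately $5\cdot10^{-2}$, $2.35\cdot10^{-3}$, $5.52\cdot10^{-6}$ and $3.05\cdot10^{-11}$.

## References

[1] Albiac, F. and Kalton, N. J., *Topics in Banach space theory*, Springer, New York, 2006

[2] Argyros, I. K. and George, S., *Semi-local convergence of a Newton-like method for solving equations with a singular derivative*, Creat. Math. Inform., **27** (2018), 1–8

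[3] Daws, M. and Horváth, B., *Ring-theoretic (in)finiteness in reduced products of Banach algebras*, arXiv:1912.07108

[4] Egorychev, G. P., *The solution of van der Waerden's problem for permanents*, Adv. Math., **42** (1981), 299–305

[5] Falikman, D. I., *Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix*, Mat. Zametki, **29** (1981), 931–938

[6] Friedland, O., *A 5/8 lower bound on the Banach–Mazur distance to the cross-polytope*, arXiv:2608.17743

[7] Friedland, O., Naor, A. and Youssef, P., *On the Banach–Mazur radius of $\ell_\infty^n$*, arXiv:2608.21112

[8] Gluskin, E. D., *The diameter of the Minkowski compactum is roughly equal to $n$*, Funktsional. Anal. i Prilozhen., **15** (1981), 72–73

[9] Goreinov, S. A. and Tyrtyshnikov, E. E., *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math., **280** (2001), 47–51

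[10] Hueso, J. L., Martínez, E. and Torregrosa, J. R., *Modified Newton's method for systems of nonlinear equations with singular Jacobian*, J. Comput. Appl. Math., **224** (2009), 77–83

[11] Kakutani, S., *Some characterizations of Euclidean space*, Japan. J. Math., **16** (1939), 93–97

[12] Lewis, D. R., *Finite dimensional subspaces of $L_p$*, Studia Math., **63** (1978), 207–212

[13] Lindenstrauss, J. and Tzafriri, L., *On the complemented subspaces problem*, Israel J. Math., **9** (1971), 263–269

[14] Livshyts, G. V., *The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding*, arXiv:1811.07038

[15] Pisier, G., *The volume of convex bodies and Banach space geometry*, Cambridge University Press, Cambridge, 1989

[16] Sinkhorn, R., *A relationship between arbitrary positive matrices and doubly stochastic matrices*, Ann. Math. Statist., **35** (1964), 876–879

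[17] Szarek, S. J., *Spaces with large distance to $\ell_\infty^n$ and random matrices*, Amer. J. Math., **112** (1990), 899–942

[18] Wang, Z. and Wu, X., *A semi-local convergence theorem for a robust revised Newton's method*, Comput. Math. Appl., **58** (2009), 1320–1327

[19] Wu, X., *A new continuation Newton-like method and its deformation*, Appl. Math. Comput., **112** (2000), 75–78

[20] Yamashita, N. and Fukushima, M., *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl., **15** (2001), 239–249
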